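# Differential approximation within 11/12 − ε for the traveling salesman problem with distances 1 and 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that, for every fixed $\epsilon>0$, the symmetric minimum and maximum traveling salesman problems with edge-distances 1 and 2 are approximable in deterministic polynomial time within differential ratio $11/12-\epsilon$. This improves the ratio 3/4 of Monnot, Paschos and Toulouse, and it holds for any two distances $a<b$. We show that, for ratios up to 11/12 and up to an arbitrarily small loss, differential approximation of these problems is equivalent to standard approximation of maximum linear forest. We also approximate the latter problem within $11/12-\epsilon$.

## 1 Introduction

An instance of min_TSP12 is an undirected complete graph $K_n$ whose edges have distance 1 or 2, and one looks for a shortest Hamiltonian cycle, or tour. In max_TSP12 one looks for a longest tour. With two arbitrary distances $a<b$ we get min_ and max_TSPab. Let $\lambda$, $\beta$ and $\omega$ be the values of the computed tour, of a best tour and of a worst tour. The *standard* ratio is $\lambda/\beta$. The *differential* ratio is $|\omega-\lambda|/|\omega-\beta|$, taken to be 1 when $\omega=\beta$. A standard guarantee does not by itself give a differential one, because $|\omega-\beta|$ can be far smaller than $\beta$.

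Monnot, Paschos and Toulouse [9] obtained differential ratio 3/4 for these four problems. For arbitrary distances, the ratio 2/3 of [8] was raised to $3/4-O(1/n)$ in [7] and to 3/4 in [2]. We know of no published differential ratio above 3/4 for TSP12. In the standard framework, min_TSP12 was approximated within 7/6 in [12], within 8/7 in [4], and recently within $11/10+\epsilon$ by Zhong [14]. A related problem, max_LF, asks for a *linear forest* (a union of vertex-disjoint paths) with the most edges in a given graph. It is also called maximum path cover, and [4] approximates it within 6/7.

Our main result (theorem 3) is differential ratio $11/12-\epsilon$ for min_TSP12, for every fixed $\epsilon>0$. It combines an algorithm for max_LF (theorem 1) with a reduction (theorem 2). The exponent of the running time depends on $\epsilon$ and is very large.

Several tools come from earlier work. In section 2 we move a local optimum towards an optimum by rounds of local exchanges, and then undo the irrelevant ones. This method is that of Zhong [14] and of Noguchi and Terao [10]. The five consecutive vertices found in lemma 2 also occur in [14], and the rotations are Pósa's [13]. Dense subgraphs of logarithmic size were used in local search by Berman and Fürer [3]. Our search for them by color-coding [1] follows Cygan's approach to set packing [6].

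In what follows, $V$ is the vertex-set and $\oplus$ is symmetric difference. The *support* of an edge-set is the set of its endpoints. We fix an integer $K\geqslant 10$, and a *constant* is a number depending only on $K$. An edge-set is *admissible* if it has maximum degree at most 2 and no cycle of length at most $K$.

## 2 The structure of local optima

Let $G$ be any graph and let $S,I\subseteq V$ be disjoint. For an edge-set $F$, put $\sigma(F)=\sum_{v\in S}\deg_F(v)$, and let $\mu(F)$ be the number of edges of $F$ with no endpoint in $I$. An *improvement* of an admissible $F$ is a set $\Delta$ of edges of $G$ such that $F\oplus\Delta$ is admissible, has larger $\sigma$, and has no smaller $\mu$.

Fix an admissible set $F$ and a linear forest $O$ of $G$. Unless stated otherwise, distances are measured in $H=(V,F\cup O)$. This graph has maximum degree at most 4, so a ball of radius $r$ has at most $5^r$ vertices.

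### 2.1 Preprocessing $F$

This preprocessing takes place only in the analysis. For an admissible $F_1\subseteq F\cup O$, call $x$ *needy* if $x\in S$ and $\deg_{F_1}(x)<\deg_O(x)$. Put
$$h(F_1)=\sum_{x\in S}\max\{0,\deg_O(x)-\deg_{F_1}(x)\},\qquad \Psi(F_1)=2|F_1\cap O|-h(F_1).$$
Replacing $F_1$ by an admissible $F_2\subseteq F\cup O$ is *profitable* if $\Psi$ increases and neither $\sigma$ nor $\mu$ decreases. It is a *step at $x$* if, moreover, the support of $F_1\oplus F_2$ lies within distance $2K$ of $x$.

**Lemma 1.** *There are constants $L,C_0$ and an admissible $F'\subseteq F\cup O$ with the following properties.*

1. *Steps from $F'$ exist at no more than $|O|/K$ vertices.*
2. *For every admissible $F''\subseteq F\cup O$ there is an admissible $F^*\subseteq F\cup O$ with $\sigma(F^*)-\sigma(F)\geqslant\sigma(F'')-\sigma(F')$, and likewise for $\mu$. The support of $F^*\oplus F$ lies within distance $L$ of that of $F''\oplus F'$.*
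3. *If $F$ has no improvement with at most $C_0$ edges, then $\sigma(F')=\sigma(F)$.*

**Proof.** Start from $F$ and proceed in rounds. In each round, choose a maximal set of vertices that admit a step and are at pairwise distance greater than $5K$. Perform one step at each of them. The supports are more than $K$ apart, so the result is admissible and the changes of $\Psi$ add up.

Since $|\Psi|\leqslant2|O|$, one of the first $\tau=4K\cdot5^{5K}$ rounds has at most $4|O|/\tau$ steps. Let $F'$ be the set at the beginning of that round. Maximality gives item 1.

For item 2, we go back by one round at a cost of $5K$ in distance, so that $L=5K\tau$ suffices. Suppose that the round leads from $F_1$ to $F_2$, and let $U$ be the support of $F''\oplus F_2$. Obtain $F^*$ from $F''$ by undoing every step of the round whose support is more than $K$ away from $U$.

Consider a vertex, or a cycle of $H$ of length at most $K$. If it meets an undone support, it meets neither $U$ nor another support, so $F^*$ agrees there with $F_1$. Otherwise $F^*$ agrees there with $F''$. Hence $F^*$ is admissible. Moreover, $\sigma(F^*)-\sigma(F_1)$ equals $\sigma(F'')-\sigma(F_2)$ plus the nonnegative gains of the retained steps, and similarly for $\mu$. The retained supports lie within distance $5K$ of $U$.

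The same argument applies from any earlier round. It turns a step that increases $\sigma$ into an improvement of $F$ with at most $C_0=2\cdot5^{2K+L}$ edges. This proves item 3. ∎

### 2.2 Lollipops

**Lemma 2.** *Let $x$ be needy in $F'$, with no step at $x$. Then $\deg_{F'}(x)=1$ and $\deg_O(x)=2$. The path of $F'$ starting at $x$ has an initial segment, with vertex-set $Z$ of size at most $K$, such that:*

1. *$H[Z]$ has a Hamiltonian cycle $C_Z$;*
2. *$Z$ contains a subpath $J_Z$ of $O$ with $2k+3$ vertices, for some $k\geqslant1$. Deleting the inner vertices of $J_Z$ from $C_Z$ leaves at most $k$ paths. If $k=1$, then $J_Z$ is a subpath of $C_Z$;*
3. *the last vertex of the segment has degree 2 in $F'$ or is outside $S$.*

*The sets $Z$ obtained from distinct vertices $x$ are disjoint.*

**Proof.** Let $v_1$ be needy in an admissible $F_1\subseteq F\cup O$, and let $v_1y\in O\setminus F_1$. Adding $v_1y$ and deleting an edge $yz$ decreases neither $\sigma$ nor $\mu$, and does not increase $h$. If the result is admissible, this exchange is profitable unless $yz\in O$ and $z$ is needy afterwards.

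If $\deg_{F_1}(y)\leqslant1$, try adding $v_1y$. Otherwise, try exchanging it with an edge of $F_1\setminus O$ at $y$. The attempt is profitable unless it closes a cycle of length at most $K$. In that case $v_1$ starts a path $v_1v_2\ldots$ of $F_1$, and $y=v_i$ with $3\leqslant i\leqslant K$. If $y$ is the other end of the path and lies in $S$, it is profitable to close the cycle and delete one of its edges outside $O$. In the remaining cases consider the *rotation* that adds $v_1v_i$ and deletes $v_{i-1}v_i$. Its result is admissible.

Thus, if none of these operations is profitable, the following holds.

$(*)$ We have $y=v_i$ with $3\leqslant i\leqslant K$ and $v_{i-1}v_i\in O$. Either $v_iv_{i+1}\in F_1\setminus O$, or $y$ is an end of the path outside $S$. The rotation preserves $\Psi$ and makes $v_{i-1}$ a needy end.

We call $y$ a *pivot*. Consider all states reachable from $F'$ by rotations at the end initially occupied by $x$. Rotations permute only the first $K$ positions of the path. A profitable operation after any sequence of them would therefore give a step at $x$. So $(*)$ holds in all these states, for every choice of $y$.

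Let $t$ be the largest position of a pivot in these states. The set $Z$ of the first $t$ vertices and the vertex in position $t$ are the same in all of them. Item 3 follows from $(*)$. Take a state with end $a$ and pivot $y$ in position $t$. Adding $ay$ closes its initial segment into a cycle $C_Z$. If $b$ precedes $y$, then $ayb$ is a subpath of both $O$ and $C_Z$.

Extend this subpath along $O$ beyond $a$. If the second $O$-edge at $a$ belongs to the current state, append it and stop. Otherwise it leads to a pivot $y'$. Rotate, append $ay'a'$ where $a'$ is the new end, and continue from $a'$. Since $O$ is acyclic, the process stops and repeats no edge. Hence the edges $y'a'$ and the final edge were present at its start, and they belong to $C_Z$. Do the same beyond $b$, starting from the state with end $b$.

We obtain a path $J_Z=u\,x_0y_1x_1\ldots y_kx_k\,u'$ inside $Z$. Its $2k+1$ inner vertices span at least $k+1$ edges of $C_Z$, so they form at most $k$ arcs of $C_Z$. For $k=1$, all four edges belong to $C_Z$. This proves item 2.

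Suppose finally that two sets $Z$ meet. They come from the two ends of a path with $\ell<2K$ vertices. Then $(*)$ holds at both ends after any rotations at either end, since all the operations stay within distance $2K$ of $x$.

Let the second set start at position $j\leqslant t$. Rotate at the right end until $v_j$ is a pivot for it. This leaves the first $j$ positions unchanged. Now repeat the left rotations that lead to a pivot in position $t$, stopping when the next pivot has a position $i\geqslant j$. Until then they affect only the first $j-1$ positions, so they can indeed be repeated.

Both ends lie in $S$. So $(*)$ gives $1<j<i<\ell$, and neither $v_{j-1}v_j$ nor $v_iv_{i+1}$ belongs to $O$. Replacing these edges by $v_1v_i$ and $v_\ell v_j$ gives the path
$$v_{j-1}\ldots v_1\,v_i\ldots v_j\,v_\ell\ldots v_{i+1}.$$
This yields a step at $x$, a contradiction. ∎

We call $Z$ a *lollipop* and $J_Z$ its *core*. Every lollipop has at least five vertices. By lemmata 1 and 2, their number $c$ satisfies
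$$c\geqslant h(F')-2|O|/K.\tag{1}$$

## 3 Approximating max_LF

In this section $S=V$ and $I=\emptyset$, so an improvement simply increases $|F|$.

### 3.1 Thin improvements

Let $C\geqslant C_0$ be a constant, to be fixed in section 3.3.

**Definition 1.** An improvement $\Delta$ of $F$ is *thin* if it can be partitioned into sets $\Delta_1,\ldots,\Delta_g$, possibly empty, with $g\leqslant C\log n$, $|\Delta_i|\leqslant C$, and $N_i\cap N_j=\emptyset$ for $|i-j|\geqslant2$. Here $N_i$ is the set of vertices within distance $K$, in $(V,F)$, of the support of $\Delta_i$. ∎

**Lemma 3.** *One can find a thin improvement, or decide that none exists, in polynomial time.*

**Proof.** Suppose that the sets $N_i$ are disjoint as required. Follow a walk in $F\cup\Delta$ from the support of $\Delta_i$. By induction on $a\leqslant K$, an edge of $\Delta$ incident to the vertex reached after $a$ moves has index within $a+1$ of $i$.

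Every violation of admissibility involves the support of some $\Delta_i$. So it suffices to test, for each $i$, the degrees and the cycles of length at most $K$ at that support. The test involves only $\Delta_{i-K-1},\ldots,\Delta_{i+K+1}$, where we pad the sequence with empty sets.

The union of the $N_i$ has at most $\kappa=O(\log n)$ vertices. By [1], one can construct in polynomial time $2^{O(\kappa)}\log n$ colorings of $V$ with $\kappa$ colors such that every set of at most $\kappa$ vertices is colored injectively by one of them.

For each coloring, build the sequence by dynamic programming. A state records the index $i$, the last $2K+2$ parts, the colors of $N_1\cup\dots\cup N_{i-1}$, and the change of cardinality so far. A new part must be disjoint from $\Delta_i$, its set $N_{i+1}$ must avoid the recorded colors, and the test that it completes must succeed. There are polynomially many states and transitions. ∎

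The next lemma will supply thin improvements.

**Lemma 4.** *Let $\mathcal A$ be a multigraph, loops allowed, with $m\geqslant1$ vertices and at least $(1+\gamma)m$ edges, where $\gamma>0$. Let $\Gamma$ be a graph on the same vertices. Suppose that each of them has at most $d$ edges at any vertex. Then there is a vertex-set $A$ spanning more than $|A|$ edges of $\mathcal A$. Moreover, $A$ can be split into at most $1+C_1\log m$ levels of at most four vertices each, so that the levels of $\Gamma$-adjacent vertices differ by at most $C_1$. The integer $C_1$ depends only on $d$ and $\gamma$.*

**Proof.** Restrict both graphs to a minimal nonempty vertex-set that spans at least $1+\gamma$ edges of $\mathcal A$ per vertex. Every set $X$ is then incident to at least $(1+\gamma)|X|$ edges. Put $\theta=\gamma/(3d)$ and take $C_1$ large, in particular with $d(1+\theta)^{-C_1}\leqslant\theta$.

Let $X_0$ consist of one vertex, let $X_i=\emptyset$ for $i<0$, and put
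$$X_{i+1}=X_i\cup\bigl(N_{\mathcal A}(X_i)\setminus N_\Gamma(X_{i-C_1})\bigr).$$
Stop at the first $i$ with $|X_{i+1}|<(1+\theta)|X_i|$. Then $i\leqslant\log_{1+\theta}m$, and $X_i$ has at most $\theta|X_i|+d|X_{i-C_1}|\leqslant2\theta|X_i|$ outside neighbors in $\mathcal A$. Fewer than $\gamma|X_i|$ edges leave it, so it spans more than $|X_i|$ edges.

The level of a vertex is the first $j$ for which it belongs to $X_j$. By construction, the levels of $\Gamma$-adjacent vertices differ by at most $C_1$. A vertex that is refused once is refused forever, so each vertex of positive level has an $\mathcal A$-neighbor in the preceding level. This gives a rooted spanning tree of $X_i$, and at least two edges inside $X_i$ are not in it. Take for $A$ the union of the tree paths from the endpoints of two such edges to the root. ∎

### 3.2 A family of compatible exchanges

Let $O$ be a maximum linear forest, and suppose that $|F'|=|F|<|O|$. Discard the isolated vertices of $H$, leaving $n'\leqslant4|O|$ vertices. Counting single vertices as paths, $F'$ has $p=n'-|F|$ paths and $O$ has $p^*=n'-|O|$ paths.

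By lemma 2, exactly one edge of $F'$ leaves each lollipop. We call it the *link*. To *detach* $Z$ is to delete its link and replace $F'[Z]$ by $C_Z$. Let $M$ be obtained by detaching all lollipops. Its components are the $c$ cycles $C_Z$, the $c'\leqslant|O|/K$ cycles of $F'$, and some number $q$ of paths. The other $p-q$ paths of $F'$ each consisted of two lollipops with a common link.

We now describe where edges of $O$ can be inserted in $M$. An edge common to $M$ and $O$ is treated as two parallel edges.

Orient every component of $M$. A *gap* is an edge of $M$, or one of two *end gaps* that prolong each path of $M$. A link incident to such a path is associated with the corresponding end gap. Each vertex has a *left slot* in the gap before it and a *right slot* in the gap after it.

A *unit* is a core, or a vertex belonging to no core. Let $m$ be the number of units. Orient the paths of $O$ and view them as sequences of units. Put a *joint* after every unit, and one common joint, the *root*, before all the first units. Connect each unit by an *arm* to the joint before it and by another to the joint after it. Units, joints and arms form a tree. A joint between consecutive units represents an edge of $O$, and its arms are the two halves of that edge. The arms of a core sit at its respective ends. Both arms of any other unit sit at its vertex.

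A *selection* is a set of arms, each placed in a slot of its vertex, with no two in the same slot. A gap is *full* if all its slots are occupied. A *circuit* is a cyclic sequence $\alpha_1,\alpha'_1,\ldots,\alpha_r,\alpha'_r$ of distinct selected arms such that, for every $i$:

- $\alpha_i$ and $\alpha'_i$ sit in the same component of $M$, one in a left slot and the other in a right slot;
- $\alpha'_i$ and $\alpha_{i+1}$ have the same joint.

Let $\nu$ be the number of first units that lie in lollipops.

**Lemma 5.** *There is a selection with no circuit and no arm at the root, in which all but at most $\nu$ lollipops have a selected arm, and the number of full gaps is at least*
$$m+q-\tfrac12\,(n'-5c+c'+p^*+\nu).$$

**Proof.** We modify the tree of units and joints. To *absorb* a set $U$ of units at $s\in U$, delete at each unit of $U\setminus\{s\}$ the arm leading towards $s$, and then identify all units of $U$. The deletions leave one subtree for each unit of $U$, so the result is again a tree. Units not yet absorbed keep both arms.

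We shall select the surviving arms. Those not assigned a slot below go into any free slot of their vertex. For a component $Q$ of $M$ with $z$ vertices, its *balance* is its number of full gaps minus its number of units.

*Paths.* If $Q$ contains no first unit, absorb it at its last vertex. That vertex has two arms and every other vertex has one. Fill the first end gap, then the gaps between vertices 2 and 3, 4 and 5, and so on, and then the last end gap. The balance is at least $1-z/2$.

If $Q$ contains a first unit, absorb it there. Its other first units lose their root arms. So every vertex has one arm that is not at the root. Using these arms in the same way gives balance at least $1/2-z/2$.

*Cycles of $F'$.* Absorb $Q$ at a first unit if it has one, and anywhere otherwise. Without using a root arm, we fill $\lfloor z/2\rfloor$ gaps. The balance is at least $-1/2-z/2$.

*Lollipops with $k\geqslant2$ or $z$ odd.* Absorb $Q$ at its core. There are $z-2k-2$ units. Each of the $z-2k-1$ vertices that are not inner vertices of the core has one arm. These vertices form at most $k$ paths of $C_Z$, so we can fill at least $(z-3k-1)/2$ gaps. For $k\geqslant2$, the balance is at least $(5-z)/2$. For $k=1$ and $z$ odd we fill $(z-3)/2$ gaps, with the same conclusion.

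*Lollipops with $k=1$ and $z$ even.* We treat these after all other components. Deleting the inner vertices of the core leaves a path $u\,w_1\ldots w_r\,w_{r+1}$, where $r=z-5$ is odd and $u,w_{r+1}$ are the ends of the core. Absorb all units of $Q$ except $w_1$ at the core. Fill the gaps
$$uw_1,\ w_1w_2,\ w_3w_4,\ \ldots,\ w_rw_{r+1}.$$
The balance is $(6-z)/2$, and we are still free to choose which arm of $w_1$ takes which slot. Now identify $w_1$ with the rest of $Q$. This creates a unique cycle $P$. There are two cases.

(a) $P$ contains a unit $s$ of an untreated lollipop $Q'$, with $z'$ vertices. Delete one arm of $s$, which restores a tree, and absorb $Q'$ at $s$. Every unit of $Q'$ now has exactly one arm. Whichever arm its core has kept, these arms sit on $z'-4$ consecutive vertices. We fill $(z'-4)/2$ gaps, so the balance of $Q'$ is $(4-z')/2$. The two balances add up to $(5-z)/2+(5-z')/2$.

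(b) $P$ contains no such unit. It has two arms at $Q$, exactly one of which sits at $w_1$. Place that arm so that both are in left slots or both are in right slots. Contract $P$ to one vertex, which restores a tree. Its arms remain selected.

Suppose that the final selection has a circuit, with arm-set $Y$. In the bipartite multigraph of components and joints, $Y$ has even degree everywhere. Contracting the cycles of case (b) turns this multigraph into a tree. Hence $Y$ is contained in the union of these cycles.

Let $P$ be the last of them that meets $Y$, and let $Q$ be the lollipop for which it was formed. After contraction of the earlier cycles, $Y$ becomes a nonempty even subgraph of $P$, so it contains all of $P$. The earlier cycles contain no arm of $Q$, which was then untreated. Thus $Y$ has exactly two arms at $Q$, and they are on the same side. This contradicts the definition of a circuit.

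Finally, discard all root arms. This destroys at most $\nu$ full gaps and leaves at most $\nu$ lollipops without an arm. At most $p^*-\nu$ paths of $M$ contain a first unit. Summing the balances gives the result. ∎

Fix this selection. In each lollipop that has a selected arm, choose one, and let its joint *represent* the lollipop. Define a multigraph $\mathcal A$ on the $m$ joints other than the root, with the following edges:

- for a full gap that is an edge of $M$, an edge between the joints of its two arms;
- for a full end gap without a link, a loop at the joint of its arm;
- for a full end gap with a link, an edge from the joint of its arm to the representative of the linked lollipop;
- for a link common to two lollipops, an edge between their representatives.

We omit the at most $\nu$ edges that lack a representative. Each joint is incident to at most four edges.

Put $D=|O|-|F|=p-p^*$. A first unit in a lollipop contains a vertex of degree 2 in $F'$ and of degree at most 1 in $O$. Therefore $h(F')\geqslant2D+\nu$. Lemma 5 and (1) give
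$$2\bigl(|E(\mathcal A)|-m\bigr)\geqslant 2D-|O|+5c-c'-3\nu\geqslant 12D-|O|-\frac{11|O|}{K}.\tag{2}$$

*Locate* each joint of $\mathcal A$ at a vertex where one of its arms sits.

**Lemma 6.** *If a set $A$ of joints spans $e$ edges of $\mathcal A$, there is an admissible $F''\subseteq F\cup O$ with $|F''|\geqslant|F'|+e-|A|$. The support of $F''\oplus F'$ lies within distance $K$ of the locations of $A$.*

**Proof.** Call a selected arm *active* if its joint is in $A$. Starting from $F'$, detach every lollipop with an active arm. Then delete every gap that holds an active arm; for an end gap, this means deleting its link if one is present. Finally, insert the edge of $O$ at every joint with two active arms. The assertion on the support follows from this construction.

Every active arm has its own slot, so all degrees are at most 2. A lollipop that was not detached is a pendant or isolated path, so neither it nor its link lies on a cycle. A detached lollipop has lost an edge. Hence a cycle without inserted edges is a cycle of $F'$.

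A cycle with inserted edges alternates between them and subpaths of $M$, which may be single vertices. The arms at the ends of such a subpath are on opposite sides, because surviving gaps hold no active arm. This would give a circuit. The argument also excludes two parallel copies of an edge. So $F''$ is admissible.

The number of inserted edges is at least the number of active arms minus $|A|$. Credit one to a gap, or to its link, for each active arm in it. Detaching a lollipop adds one edge inside it; credit this to its link. Every deleted gap or link receives at least one credit. Each edge spanned by $A$ corresponds to a gap or link with one credit left after paying for its deletion, if any. The bound follows. ∎

### 3.3 Computation and evaluation of the linear forest

```
BEGIN (*LF*)
      F ← ∅;
      WHILE F has a thin improvement Δ DO F ← F ⊕ Δ OD
      delete one edge from each cycle of F;
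      OUTPUT F;
END (*LF*)
```

**Theorem 1.** *For every fixed $\epsilon>0$, max_LF is polynomially approximable within standard ratio $11/12-\epsilon$.*

**Proof.** There are at most $n$ iterations, so `LF` is polynomial by lemma 3. Let $F$ be the set at the end of the loop and let $O\neq\emptyset$ be optimal. Lemma 1 gives $|F'|=|F|$.

Suppose that $D\geqslant(1/12+1/K)|O|$. By (2) and $m\leqslant4|O|$, the multigraph $\mathcal A$ has at least $(1+1/(8K))m$ edges. Let $\Gamma$ connect two joints whose locations are within distance $4K+2L+2$. At most two joints share a location, so $\Gamma$ has constant maximum degree.

Take the set $A$ given by lemma 4. Lemma 6 and item 2 of lemma 1 give an improvement $\Delta$ of $F$ supported within distance $K+L$ of the locations of $A$. Assign each edge of $\Delta$ to a joint of $A$ located within distance $K+L+1$ of both its endpoints. Group the levels of $A$ into consecutive blocks of $C_1$ levels, and let $\Delta_i$ consist of the edges assigned to block $i$.

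There are $O(\log n)$ parts, each of constant size. If $N_i$ meets $N_j$, then blocks $i$ and $j$ contain equal or $\Gamma$-adjacent joints, so $|i-j|\leqslant1$. None of these constants depends on $C$. For $C$ large enough, $\Delta$ is therefore thin, a contradiction.

Thus $|F|\geqslant(11/12-1/K)|O|$. Breaking the cycles loses at most $|F|/K$ edges. It suffices to take $K\geqslant2/\epsilon$. ∎

## 4 Approximating min_TSP12

From now on $G$ is the graph of the 1-edges of $K_n$, with $n\geqslant3$. Let $w$ count 1-edges, and let $B$ and $W$ be the maximum and minimum of $w$ over all tours. A tour $T$ has length $2n-w(T)$, so its differential ratio is $(w(T)-W)/(B-W)$.

### 4.1 Evaluation of the worst-value solution

We first dispose of the case where the worst tour is almost optimal. Let `SMALL` be the following polynomial procedure. For every set of at most $8K$ edges that is a linear forest or a tour, complete it arbitrarily to a tour. Return the best tour found.

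**Lemma 7.** *If $B-W<K$, then* `SMALL` *returns an optimal tour.*

**Proof.** Call four distinct vertices $a,b,c,d$ a *switch* if $w(ab)+w(cd)\neq w(ac)+w(bd)$. The paths $abcd$ and $acbd$ then have the same ends and different weights. Placing $K$ disjoint switches along a tour would give $B-W\geqslant K$. So a maximal family of disjoint switches covers a set $X$ with $|X|<4K$.

Outside $X$ we can write $w(ab)=\pi(a)+\pi(b)$. This is trivial if at most two vertices remain. Otherwise, put $\pi(a)=(w(ab)+w(ac)-w(bc))/2$, which does not depend on $b,c$ because no switch remains.

The weight of a tour is consequently determined by its edges meeting $X$. Procedure `SMALL` tries this set of edges for an optimal tour, and any completion of it is optimal. ∎

The next lemma bounds $W$ without computing it.

**Lemma 8.** *One can find in polynomial time a partition $V=I\cup R\cup S$ with $|I|-|S|\geqslant W-1$, such that $\deg_G(u)+\deg_G(v)\geqslant n$ for all distinct $u\in I$ and $v\in I\cup R$.*

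**Proof.** Sort $V$ by nonincreasing degree. Consider all splittings into consecutive, possibly empty, parts $I,R,S$ that satisfy the degree condition. Choose one maximizing $|I|-|S|$. If $W\leqslant1$, the splitting $R=V$ proves the claim.

Let $W\geqslant2$. Add $W-1$ universal vertices to the complement of $G$, obtaining a graph on $N=n+W-1$ vertices. This graph is not Hamiltonian. Otherwise at most $W-1$ disjoint paths of 2-edges would cover $V$, and some tour would have weight less than $W$.

Chvátal's theorem [5] states that a non-Hamiltonian graph with $N\geqslant3$ and degrees $d_1\leqslant\dots\leqslant d_N$ has an index $1\leqslant i<N/2$ with $d_i\leqslant i$ and $d_{N-i}\leqslant N-i-1$. The first $N-i$ vertices are not universal, so they belong to $V$. A vertex of $V$ of degree $d$ in this graph has degree $N-1-d$ in $G$.

Let $I$ consist of the first $i$ vertices and $I\cup R$ of the first $N-i$. The required degree sums are at least $N-1\geqslant n$, and $|S|=i-W+1$. ∎

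Call a pair of vertices *free* if it lies inside $I$ or between $I$ and $R$. Let $G_0$ be $G$ without its free edges. In $G_0$, all neighbors of a vertex of $I$ lie in $S$. With $\sigma$ and $\mu$ as in section 2, put $w_0=|I|-|S|$ and
$$f_1(F)=|S|+|R|+\tfrac12\sigma(F),\qquad f_2(F)=|S|+|I|+\mu(F),\qquad f=\min\{f_1,f_2\}.$$
Deleting an edge decreases each of these by at most 1. For an admissible set $F$ of $G_0$ we have
$$|F|\leqslant\sigma(F)+|R|\leqslant2f_1(F),\qquad |F|\leqslant\mu(F)+2|I|\leqslant2f_2(F).\tag{3}$$

**Lemma 9.** *Some linear forest $O$ of $G_0$ has $f(O)\geqslant B-w_0-1$. From any linear forest $F$ of $G_0$, one can construct in polynomial time a tour $T$ with $w(T)\geqslant w_0+f(F)-1$.*

**Proof.** Let $O$ be the set of edges of an optimal tour that belong to $G_0$. Counting degrees gives $B\leqslant|I|+|R|+\sigma(O)/2$ and $B\leqslant2|I|+\mu(O)$. That is, $B\leqslant w_0+f(O)$. Delete one edge if $O$ is the whole tour.

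For the second assertion, let the *deficit* of a vertex-set be the sum of $2-\deg(v)$ over it. Add pairs between $I$ and $R$ to $F$ as long as it remains a linear forest. If both $I$ and $R$ still have positive deficit, all their unsaturated vertices lie on one path, so both deficits equal 1.

If the deficit of $I$ is at most 1, the forest has at least $\mu(F)+2|I|-1=w_0+f_2(F)-1$ edges. Otherwise $R$ has deficit 0. We then add pairs inside $I$ until its deficit is at most 2, obtaining at least $w_0+f_1(F)-1$ edges. Complete the forest to a tour.

It remains to eliminate free 2-edges, which we do by Ore's exchange [11]. Suppose that $v_nv_1$ is such an edge of the tour $v_1\ldots v_n$. Since $\deg_G(v_1)+\deg_G(v_n)\geqslant n$, there is an index $j$ for which $v_1v_{j+1}$ and $v_jv_n$ are both 1-edges. Substitute them for $v_nv_1$ and $v_jv_{j+1}$. The number of 2-edges decreases, and the number of edges that are free or of distance 1 does not. Repeat until no free 2-edge remains. ∎

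### 4.2 Computation and evaluation of the approximate solution

We must make $f_1$ and $f_2$ large simultaneously. An algorithm `A` for max_LF takes care of $f_2$. Local search then raises $f_1$ without lowering $f_2$.

```
BEGIN (*DIFF12*)
(1)   compute I, R, S (lemma 8) and G_0;
(2)   F ← A(G − I);
(3)   WHILE F has an improvement Δ in G_0 with |Δ| ≤ C_0 DO
          F ← F ⊕ Δ;
      OD
(4)   delete one edge from each cycle of F;
(5)   construct a tour T from F (lemma 9);
      OUTPUT the better of T and the tour of SMALL;
END (*DIFF12*)
```

**Theorem 2.** *Let $0<\rho\leqslant11/12$. If max_LF is polynomially approximable within standard ratio $\rho$, then min_TSP12 is polynomially approximable within differential ratio $\rho-\epsilon$, for every fixed $\epsilon>0$. Conversely, any differential ratio achievable for min_TSP12 is achievable as a standard ratio for max_LF.*

**Proof.** We may assume $\epsilon<\rho$. Take $K\geqslant6/\epsilon$ and let `A` have ratio $\rho$. Each iteration of line (3) increases $\sigma\leqslant2n$, so `DIFF12` is polynomial. By lemma 7, we may suppose that $B-W\geqslant K$.

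Let $O$ be as in lemma 9, and let $F$ be the set after line (3). The edges of $O$ avoiding $I$ form a linear forest of $G-I$. Since $\mu$ never decreases in line (3), we have $f_2(F)\geqslant\rho f_2(O)$.

To bound $f_1$, apply section 2 in $G_0$. Lemma 1 gives $f_1(F')=f_1(F)$. In $f_1(F')$, a vertex $v$ of $S$ contributes $1+\deg_{F'}(v)/2$ and a vertex of $R$ contributes 1. By lemma 2, a lollipop $Z$ therefore contributes
$$2|Z\cap S|+|Z\cap R|-\tfrac12=|Z|+|Z\cap S|-|Z\cap I|-\tfrac12.$$

On $C_Z$, both neighbors of a vertex of $I$ lie in $S$. Hence $|Z\cap S|\geqslant|Z\cap I|$. As $Z$ meets $S$, equality forces $C_Z$ to alternate between $S$ and $I$, and then $|Z|\geqslant6$. So every lollipop contributes at least $11/2$.

Now $h(F')\geqslant\sigma(O)-\sigma(F')=2(f_1(O)-f_1(F))$. Inequalities (1) and (3) give
$$f_1(F)\geqslant\frac{11}{2}\,c\geqslant11\bigl(f_1(O)-f_1(F)\bigr)-\frac{22}{K}f_1(O).$$
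Thus $f_1(F)\geqslant(11/12-2/K)f_1(O)$, and $f(F)\geqslant(\rho-2/K)f(O)$.

Line (4) deletes at most $|F|/K\leqslant2f(F)/K$ edges. Put $\rho'=\rho-4/K$. Lemma 9 and $w_0\geqslant W-1$ give
$$w(T)\geqslant w_0+\rho'(B-w_0-1)-1\geqslant W+\rho'(B-W)-2.$$
Since $B-W\geqslant K$, the differential ratio is at least $\rho-6/K\geqslant\rho-\epsilon$.

Conversely, given a graph on $n\geqslant2$ vertices, add $n$ isolated vertices. Give distance 1 to the edges and distance 2 to all other pairs. A tour alternating between old and new vertices shows that $W=0$. The 1-edges of any tour form a linear forest, and $B$ is the optimum of max_LF. The two ratios therefore coincide. ∎

Theorems 1 and 2 together give our main result.

**Theorem 3.** *For every fixed $\epsilon>0$, min_TSP12 is approximable in deterministic polynomial time within differential ratio $11/12-\epsilon$.*

By theorem 1 of [9], min_ and max_TSP12 and min_ and max_TSPab have the same differential approximability, since they differ by affine changes of the distances.

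**Corollary 1.** *For every fixed $\epsilon>0$, max_TSP12, min_TSPab and max_TSPab are polynomially approximable within differential ratio $11/12-\epsilon$.*

## 5 Consequences for the standard ratio

In [9], differential ratio 3/4 was used to obtain standard ratio 7/8 for max_TSP12. The same computation applies here.

**Corollary 2.** *Let $0<a<b$ and fix $0<\delta<11/12$. Then max_TSPab and min_TSPab are polynomially approximable within standard ratios $\delta+(1-\delta)a/b$ and $\delta+(1-\delta)b/a$, respectively. In particular, max_TSP12 is approximable within $23/24-\epsilon$ for every fixed $\epsilon>0$.*

**Proof.** All tour values lie between $an$ and $bn$. By corollary 1, we obtain $\lambda\geqslant\delta\beta+(1-\delta)\omega$ when maximizing, and the reverse inequality when minimizing. Divide by $\beta$. ∎

## References

[1] N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM*, 42:844–856, 1995.

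[2] Y. Amano and K. Makino. A 3/4 differential approximation algorithm for traveling salesman problem. arXiv:2012.14079, 2020.

[3] P. Berman and M. Fürer. Approximating maximum independent set in bounded degree graphs. In *Proc. SODA*, 1994.

[4] P. Berman and M. Karpinski. 8/7-approximation algorithm for (1,2)-TSP. In *Proc. SODA*, pages 641–648, 2006.

[5] V. Chvátal. On Hamilton's ideals. *J. Combin. Theory Ser. B*, 12:163–168, 1972.

[6] M. Cygan. Improved approximation for 3-dimensional matching via bounded pathwidth local search. In *Proc. FOCS*, 2013. arXiv:1304.1424.

[7] B. Escoffier and J. Monnot. A better differential approximation ratio for symmetric TSP. *Theoret. Comput. Sci.*, 396:63–70, 2008.

[8] R. Hassin and S. Khuller. z-Approximations. *J. Algorithms*, 41:429–442, 2001.

[9] J. Monnot, V. Th. Paschos, and S. Toulouse. Differential approximation results for the traveling salesman problem with distances 1 and 2. *European J. Oper. Res.*, 145:557–568, 2003.

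[10] T. Noguchi and T. Terao. A PTAS for square-free 2-matching. arXiv:2612.02081, 2026.

[11] O. Ore. Note on Hamilton circuits. *Amer. Math. Monthly*, 67:55, 1960.

[12] C. H. Papadimitriou and M. Yannakakis. The traveling salesman problem with distances one and two. *Math. Oper. Res.*, 18:1–11, 1993.

[13] L. Pósa. Hamiltonian circuits in random graphs. *Discrete Math.*, 14:359–364, 1976.

[14] X. Zhong. Improved approximation ratio for the (1,2)-TSP via an asymptotically tight analysis of k-Opt. arXiv:2612.22863, 2026.
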